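\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\FV}{\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})}
\newcommand{\F}{\mathsf{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cat}{\mathrm{cat}}
\newcommand{\str}{\mathrm{st}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\CHAD}{\mathsf{CHAD}}
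\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\setint}[1]{\llbracket #1\rrbracket_{\Set}}
\newcommand{\fint}[1]{\llbracket #1\rrbracket_{\F}}

\title{Backpropagation for Finite Probability:\\ A Direct Proof of Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simm, Lucatelli Nunes and V\'ak\'ar extended Combinatory Homomorphic Automatic
Differentiation (CHAD) to a first-order language with finite distributions,
an expectation handler, and total differentiable primitives on real vectors.
They proved that every program from real vectors to real vectors is
differentiable, and that its transform computes its value and reverse
derivative. Their proof builds a distribution monad on a category of logical
relations.

We prove the same theorem by one induction on terms, with no auxiliary model.
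The idea is to observe a distribution only by integrating against it. After
integration, the rules that share cotangents among colliding atoms reduce to
the Leibniz rule, and every expectation becomes a fixed finite sum of products
of differentiable functions. Beyond the definitions, the proof needs only the
chain rule and rearrangement of finite sums.
\end{abstract}

\section{Introduction}

Many objectives in statistics and machine learning are expected values of
probabilistic programs. To optimise such an objective by gradient methods, one
has to account for two ways in which a parameter acts: it moves the outcomes
of a random choice, and it changes their weights.

Combinatory Homomorphic Automatic Differentiation (CHAD) performs reverse-mode
automatic differentiation (AD) by translating each program into one that
returns a value together with a backpropagator
\citep{VS22,LV23}. \citet{SLV26} extend the translation to finite atomic
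distributions (FADs), giving each atom one cotangent for its position and
another for its log-weight. Their main result, Theorem~4.1 of that paper, is
that the extended translation is correct for programs with real inputs and
outputs.

Their proof interprets the language in a comma category of logical relations.
Limits and colimits in that category come from a monadicity and comonadicity
theorem. The category is then given a factorisation system, and a distribution
monad is obtained by factorising a strong monad morphism into a continuation
monad. Finally, the universal property of the syntax is used to compare the
resulting interpretation with the two intended ones. The purpose of this paper
is to prove the theorem without any of these steps.

\subsection{Motivating example: two atoms that cross}
\label{sec:example}

Consider the unnormalised distribution and the expected value
\[
  q(\theta)=e^{2\theta}\,\delta_{\theta}+2\,\delta_{-\theta},
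  \qquad
  J(\theta)=\sum_{x}q(\theta)(x)\,(1+\theta+x).
\]
For $\theta\neq0$ there are two atoms, and CHAD assigns to $q(\theta)$ a
cotangent space of dimension four. At $\theta=0$ the atoms collide and the
dimension drops to two. The backward pass must then share one cotangent between
two branches of the program. Since the dimension jumps, we cannot justify this
by applying the chain rule on a manifold of distributions.

The collision disappears as soon as we integrate. For every function $k$ and
every $\theta$, including $\theta=0$,
\[
  \sum_x q(\theta)(x)\,k(x)=e^{2\theta}\,k(\theta)+2\,k(-\theta).
\]
We shall see that this identity also holds for backpropagators, with sums and
products on the right differentiated by the usual rules. An identity of this
form is all that the induction has to remember about a distribution.

\subsection{Contributions and Outline}

We prove the correctness theorem of \citet{SLV26} for their whole source
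language, including variants, nested distributions and nested expectations
(Theorem~\ref{th:correctness}). The hypotheses are theirs: the language is
first order, and its primitives are total differentiable maps between real
vector spaces. In particular, it has no comparison tests on real numbers. We
use the definitions of that paper and none of its lemmas.

First, we write out the operations on FADs and compute how they interact with
integration (Section~\ref{sec:fad}). Second, we recall the language and the
meaning of the transformed code (Section~\ref{sec:language}). Third, we carry
out the induction (Section~\ref{sec:correctness}). The proof itself consists
of Lemmas~\ref{lem:rules} and~\ref{lem:strength} and
Proposition~\ref{prop:main}. Section~\ref{sec:return} follows the example
through the collision, and Section~\ref{sec:related} discusses the origins of
the ideas used.

\section{The Finite Atomic Distribution Monad}
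\label{sec:fad}

This section contains all the calculations with cotangents. They take place in
the category $\F=\FV$, in which transformed programs are interpreted.

\subsection{Tests in \texorpdfstring{$\FV$}{Fam(VectOp)}}

An object $X$ of $\F$ is a set, also written $X$, with a real vector space
$X_x$ of \emph{cotangents} at each point $x$. A morphism $f:X\to Y$ is a
function together with linear \emph{backward maps} $f^*_x:Y_{f(x)}\to X_x$.
Composition is given by $(g\circ f)^*_x=f^*_x\circ g^*_{f(x)}$. Finite products
have $(X\times Y)_{(x,y)}=X_x\oplus Y_y$, and
$\tup{f,g}^*_x(b,c)=f^*_xb+g^*_xc$. Coproducts are disjoint unions, whose
injections $\iota_j$ have identity backward maps.

Let $R$ be the set $\RR$ with cotangent space $\RR$ at every point, so that
$R^n$ is the cotangent bundle of $\RR^n$. For differentiable
$f:\RR^n\to\RR^m$, write $\nabla f$ for its family of transposed Jacobians. We
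call a morphism $R^n\to R^m$ \emph{exact} if it has the form
$\tup{f,\nabla f}$ for a differentiable $f$. Exact morphisms compose, by the
chain rule, and a morphism into $R^m$ is exact if and only if its $m$
coordinates are.

A \emph{test} on $X$ is a morphism $k:X\to R$. It amounts to a number $k(x)$
and a cotangent $k'(x):=k^*_x(1)\in X_x$ at every point, and these may be
chosen freely. We add, multiply and exponentiate tests pointwise on values,
and on cotangents by
\[
  (k+l)'=k'+l',\qquad (k\,l)'=k\,l'+l\,k',\qquad (e^{k})'=e^{k}k'.
\]
Tests on $X$ form a commutative ring. The exact tests on $R^n$ form a subring
closed under exponentiation, because the three formulas are rules of calculus.

\subsection{FAD Monad on \texorpdfstring{$\FV$}{Fam(VectOp)}}
\label{sec:maps}

The points of $MX$ are the finitely supported functions $w:X\to[0,\infty)$,
and
\[
  (MX)_w=\bigoplus_{x\in\supp w}(X_x\oplus\RR).
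\]
The table lists the operations of \citet{SLV26}; see
Remark~\ref{rem:agree} for the comparison with their presentation. In the first
four rows, $v$ is the output distribution, and the backward map is applied to a
cotangent $c=(c_x)_{x\in\supp v}$ with $c_x=(b_x,s_x)$.
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{l|l|l}
\text{morphism}&\text{function}&\text{backward map}\\ \hline
\eta:X\to MX & x\mapsto\delta_x & b_x\\
Mf:MX\to MY & w\mapsto\sum_x w(x)\delta_{f(x)} &
  \Bigl(\frac{w(x)}{v(f(x))}\,(f^*_xb_{f(x)},\,s_{f(x)})\Bigr)_{x}\\
\mu:MMX\to MX & W\mapsto\sum_w W(w)\,w &
  \Bigl(\bigl(\frac{W(w)w(x)}{v(x)}c_x\bigr)_{x},\;
        \sum_x\frac{W(w)w(x)}{v(x)}s_x\Bigr)_{w}\\
\cat:(X\times R)^r\to MX & (x_i,\ell_i)_i\mapsto\sum_i e^{\ell_i}\delta_{x_i} &
  \Bigl(\frac{e^{\ell_i}}{v(x_i)}\,c_{x_i}\Bigr)_{i}\\
\Ex:MR^p\to R^p & w\mapsto\sum_y w(y)\,y &
  c\mapsto\bigl(w(y)\,c,\;w(y)\,(c\cdot y)\bigr)_{y}
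\end{array}
\]
The indices $x,y$ range over $\supp w$, and in the third row $w$ ranges over
$\supp W$, so all denominators are positive. The strength
$\str:Z\times MX\to M(Z\times X)$ sends $(z,w)$ to $\sum_xw(x)\delta_{(z,x)}$.
Its backward map is
\begin{equation}\label{eq:strength}
  \bigl((\alpha_x,b_x),s_x\bigr)_{x}\longmapsto
  \Bigl(\sum_x\alpha_x,\;(b_x,s_x)_x\Bigr),
  \qquad \alpha_x\in Z_z,\quad b_x\in X_x,\quad s_x\in\RR .
\end{equation}

\subsection{Integration rules}

The \emph{integral} of a test $k$ on $X$ is the test $Ik$ on $MX$ given by
\begin{equation}\label{eq:integral}
  Ik(w)=\sum_{x\in\supp w}w(x)\,k(x),
  \qquad
  (Ik)'(w)=\bigl(w(x)\,k'(x),\;w(x)\,k(x)\bigr)_{x\in\supp w}.
\end{equation}
The cotangent $(Ik)'(w)$ carries a factor $w(x)$ at each atom. This factor
cancels every denominator in the table.

\begin{lemma}[Integration rules]\label{lem:rules}
For all tests $k$ and morphisms $f$, $a_i$, $\ell_i$ of matching types, and
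each coordinate projection $\pi_j:R^p\to R$,
\begin{align}
  Ik\circ\eta&=k,\label{eq:unit}\\
  Ik\circ Mf&=I(k\circ f),\label{eq:map}\\
  Ik\circ\mu&=I(Ik),\label{eq:mult}\\
  Ik\circ\cat\circ\tup{\tup{a_i,\ell_i}}_{i}
    &=\textstyle\sum_i e^{\ell_i}\,(k\circ a_i),\label{eq:cat}\\
  \pi_j\circ\Ex&=I\pi_j.\label{eq:exp}
\end{align}
\end{lemma}

\begin{proof}
On values, each equation rearranges a finite sum. For the cotangents in
\eqref{eq:unit}--\eqref{eq:cat}, substitute $c=(Ik)'(v)$, that is,
$c_x=v(x)\,(k'(x),k(x))$, into the table. The first three rows give
\[
  k'(x),\qquad
  \bigl(w(x)\,(k\circ f)'(x),\;w(x)\,k(f(x))\bigr)_x,\qquad
  \bigl(W(w)\,(Ik)'(w),\;W(w)\,Ik(w)\bigr)_w,
\]
which are the cotangents of $k$, $I(k\circ f)$ and $I(Ik)$. The fourth row
gives $(e^{\ell_i}k'(x_i),e^{\ell_i}k(x_i))_i$. The backward map of the tuple
sends this to
$\sum_ie^{\ell_i}\bigl((k\circ a_i)'+(k\circ a_i)\,\ell_i'\bigr)$, which is the
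cotangent of the right side of \eqref{eq:cat}. For \eqref{eq:exp}, take $c$ in
the last row to be the $j$-th basis vector.
\end{proof}

\begin{remark}[Agreement with the original definitions]\label{rem:agree}
The backward maps of $Mf$, $\eta$ and $\Ex$ are printed in
\citet[Equation~(15) and Appendix~C]{SLV26}. Those of $\cat$ and $\mu$ are
specified there implicitly, using a morphism $\int$ from $MX$ to the
continuation object $[[X,R],R]$. Evaluated at a test $k$, this morphism is
$\Ex\circ Mk$, which is our $Ik$ (their Equation~(17)). The two specifications
are that $\int\circ\,\cat$ is the weighted sum and that $\int$ preserves monad
multiplication. Evaluated at $k$, they are \eqref{eq:cat} and \eqref{eq:mult}.

These equations have only one solution, because a morphism $q$ into $MX$ is
determined by the tests $Ik\circ q$. Indeed, indicator tests recover the
weights. Moreover, any cotangent $(b_x,s_x)_x$ at $v$ is $(Ik)'(v)$ for a test
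with $k(x)=s_x/v(x)$ and $k'(x)=b_x/v(x)$ on $\supp v$. So the maps in our
table are theirs.
\end{remark}

\subsection{Finite presentations}

\begin{definition}[Presentation]
Let $q:P\to MX$ be a morphism. Given finitely many tests $\omega_i$ on $P$ and
morphisms $a_i:P\to X$, we write $q\sim\sum_i\omega_i\delta_{a_i}$ if
\[
  Ik\circ q=\sum_i\omega_i\,(k\circ a_i)
  \qquad\text{for every test $k$ on $X$.}
\]
\end{definition}

The $a_i$ may coincide on any set of points. We need one fact about
presentations: they remain valid when the integrand also depends on an
environment.

\begin{lemma}[Integrands with parameters]\label{lem:strength}
If $q\sim\sum_i\omega_i\delta_{a_i}$ and $\gamma:P\to Z$, then
$\str\circ\tup{\gamma,q}\sim\sum_i\omega_i\delta_{\tup{\gamma,a_i}}$.
\end{lemma}

\begin{proof}
Fix a test $h$ on $Z\times X$ and a point $\theta\in P$, and put
$z=\gamma(\theta)$ and $w=q(\theta)$. Write $h'(z,x)=(\alpha_x,b_x)$, and let
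$k$ be the test on $X$ with $k(x)=h(z,x)$ and $k'(x)=b_x$. At $\theta$, the
values of $Ih\circ\str\circ\tup{\gamma,q}$ and
$\sum_i\omega_i\,(h\circ\tup{\gamma,a_i})$ are those of $Ik\circ q$ and
$\sum_i\omega_i\,(k\circ a_i)$, so they agree. By \eqref{eq:strength} and
\eqref{eq:integral}, their cotangents at $\theta$ are, respectively,
\[
  (Ik\circ q)'(\theta)+\sum_xw(x)\,\gamma^*_\theta\alpha_x
  \qquad\text{and}\qquad
  \Bigl(\sum_i\omega_i\,(k\circ a_i)\Bigr)'(\theta)
  +\sum_i\omega_i(\theta)\,\gamma^*_\theta\alpha_{a_i(\theta)} .
\]
The first terms agree by hypothesis. The second terms agree because the
hypothesis, applied to indicator tests, gives
$w=\sum_i\omega_i(\theta)\delta_{a_i(\theta)}$.
\end{proof}

\section{Source language and code transformation}
\label{sec:language}

We now recall the definitions that the theorem is about. Nothing in this
section is new.

\subsection{Source language}

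The types and terms are
\begin{align*}
  \tau,\sigma::={}&0\mid1\mid\tau\times\sigma\mid\tau\sqcup\sigma
     \mid\real^d\mid\kw{M}\tau,\\
  t,u::={}&x\mid\tup{\,}\mid\tup{t,u}\mid\kw{pr}_jt\mid\kw{in}_jt
     \mid\kw{case}\ t\ \kw{of}\ \{\kw{in}_jx\Rightarrow u_j\}_{j=1,2}
     \mid\kw{abort}(t)\\
  &\mid\kw{let}\ x=t\ \kw{in}\ u\mid\mathsf{op}(t_1,\dots,t_r)
     \mid\kw{return}(t)\mid\kw{bind}(t;x.u)\\
  &\mid\kw{categorical}(\tup{t_i,u_i}_{i=1}^r)\mid\kw{E}(t).
\end{align*}
Products, variants, $\kw{let}$, $\kw{return}$ and $\kw{bind}$ have their usual
typing rules. Each primitive
$\mathsf{op}:\real^{d_1}\times\dots\times\real^{d_r}\to\real^d$ denotes a total
differentiable function $\setint{\mathsf{op}}$. The term
$\kw{categorical}(\tup{t_i,u_i}_i)$ has type $\kw{M}\tau$ when the atoms $t_i$
have type $\tau$ and the log-weights $u_i$ have type $\real=\real^1$. The
handler $\kw{E}$ takes $\kw{M}\,\real^p$ to $\real^p$, for a fixed $p$.

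\subsection{Interpretation of the transformed code in
\texorpdfstring{$\FV$}{Fam(VectOp)}}
\label{sec:clauses}

The translation of a type $\tau$ denotes an object $D\tau$ of $\F$. We have
$D\,\real^d=R^d$ and $D(\kw{M}\tau)=M(D\tau)$, and $D$ takes $0,1,\times,\sqcup$
to the corresponding constructions of $\F$. A context $\Gamma$ gives the
product $D\Gamma$ of its types. For $\Gamma\vdash t:\tau$, the target term
$\CHAD(t)$ returns a value and a backpropagator, and so denotes a morphism
\[
  Dt:=\fint{\CHAD(t)}:D\Gamma\to D\tau .
\]
Reading the translation rules of \citet[Appendix~D]{SLV26} in the target
semantics of their Appendix~C gives the following clauses.
\begin{gather*}
  Dx_j=\pi_j,\qquad D\tup{\,}={!},\qquad D\tup{t,u}=\tup{Dt,Du},\\
  D(\kw{pr}_jt)=\pi_j\circ Dt,\qquad D(\kw{in}_jt)=\iota_j\circ Dt,\qquad
  D(\kw{abort}(t))=[\,]\circ Dt,\\
\begin{aligned}
  D(\kw{let}\ x=t\ \kw{in}\ u)&=Du\circ\tup{\id,Dt},\\
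  D(\kw{case}\ t\ \kw{of}\ \{\kw{in}_jx\Rightarrow u_j\}_j)
     &=[Du_1,Du_2]\circ\mathrm{dist}\circ\tup{\id,Dt},\\
  D(\mathsf{op}(t_1,\dots,t_r))
     &=\tup{\setint{\mathsf{op}},\nabla\setint{\mathsf{op}}}\circ\tup{Dt_i}_i,\\
  D(\kw{return}(t))&=\eta\circ Dt,\\
  D(\kw{bind}(t;x.u))&=\mu\circ M(Du)\circ\str\circ\tup{\id,Dt},\\
  D(\kw{categorical}(\tup{t_i,u_i}_i))&=\cat\circ\tup{\tup{Dt_i,Du_i}}_i,\\
  D(\kw{E}(t))&=\Ex\circ Dt.
\end{aligned}
\end{gather*}
Here $\mathrm{dist}:Z\times(X_1\sqcup X_2)\to(Z\times X_1)\sqcup(Z\times X_2)$
is the canonical bijection, with identity backward maps.

Each clause restates one translation rule. For instance, the backpropagator
generated for $\kw{let}$, or for a branch of $\kw{case}$, runs the
backpropagator of the body to obtain a pair $(\alpha,b)$ and returns
$\alpha+(Dt)^*b$. This last step is the backward map of $\tup{\id,Dt}$. Only
$\kw{bind}$ involves a change of notation. Its backpropagator at
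$z\in D\Gamma$ is defined in their Appendix~C as a composite
$\Omega\circ\Theta\circ\varpi$, where:
\begin{itemize}
\item $\varpi$ is the backward map of $\mu$;
\item $\Theta$ is the backward map of $M(Du)$ at $\str(z,Dt(z))$, with the atom
  $(z,x)$ written as $x$;
\item $\Omega$ sends $((\alpha_x,b_x),s_x)_x$ to
  $\sum_x\alpha_x+(Dt)^*_z\bigl((b_x,s_x)_x\bigr)$, and so, by
  \eqref{eq:strength}, is the backward map of $\str\circ\tup{\id,Dt}$.
\end{itemize}

If we forget cotangents, the displayed clauses are the recursive definition of
the ordinary semantics. Thus \emph{the underlying function of $Dt$ is
$\setint{t}$}.

\section{Regular families and correctness}
\label{sec:correctness}

\subsection{Regular families}

Fix $n$. We regard a morphism $R^n\to D\tau$ as a family of values of type
$\tau$, indexed by the input of the whole program.

\begin{definition}[Regular family]\label{def:regular}
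By recursion on $\tau$, a morphism $a:R^n\to D\tau$ is \emph{regular} in the
following cases.
\begin{itemize}
\item For $\real^d$: when $a$ is exact.
\item For $1$: always. For $0$ there is no morphism to consider, as $\RR^n$ is
  nonempty.
\item For $\tau_1\times\tau_2$, and likewise for contexts: when each component
  is regular.
\item For $\tau_1\sqcup\tau_2$: when $a=\iota_j\circ b$ for some $j$ and some
  regular $b$.
\item For $\kw{M}\sigma$: when $a\sim\sum_i\omega_i\delta_{a_i}$ for some exact
  tests $\omega_i$ and regular $a_i:R^n\to D\sigma$.
\end{itemize}
\end{definition}

\begin{proposition}[Programs preserve regularity]\label{prop:main}
If $\Gamma\vdash t:\tau$ and $\gamma:R^n\to D\Gamma$ is regular, then
$t[\gamma]:=Dt\circ\gamma$ is regular.
\end{proposition}

\begin{proof}
We use induction on the typing derivation, for all regular $\gamma$ at once,
and abbreviate $u[\tup{\gamma,a}]$ to $u[\gamma,a]$.

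\emph{Deterministic terms.} For variables, tuples, projections and injections,
the claim is immediate from Definition~\ref{def:regular} and the induction
hypothesis. The case of $\kw{abort}$ is vacuous. For a primitive, it is the
chain rule. A $\kw{let}$ term gives $u[\gamma,t[\gamma]]$, which is regular by
the hypothesis for $t$ and then for $u$. For $\kw{case}$, we have
$t[\gamma]=\iota_j\circ a$ with $a$ regular, so the term gives the regular
family $u_j[\gamma,a]$.

\emph{Return and categorical.} By \eqref{eq:unit} and \eqref{eq:cat},
\[
  \kw{return}(t)[\gamma]\sim1\,\delta_{t[\gamma]},
  \qquad
  \kw{categorical}(\tup{t_i,u_i}_i)[\gamma]
    \sim\sum_ie^{u_i[\gamma]}\,\delta_{t_i[\gamma]} .
\]
By the induction hypothesis, the atoms are regular and the weights are exact.

\emph{Bind.} The hypothesis for $t$ gives
$t[\gamma]\sim\sum_i\omega_i\delta_{a_i}$. Each $\tup{\gamma,a_i}$ is regular,
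so the hypothesis for $u$ gives
$u[\gamma,a_i]\sim\sum_j\omega_{ij}\delta_{a_{ij}}$. All these weights are
exact and all these atoms are regular. For every test $k$,
\begin{align*}
  Ik\circ\kw{bind}(t;x.u)[\gamma]
  &=I(Ik\circ Du)\circ\str\circ\tup{\gamma,t[\gamma]}
    &&\text{by \eqref{eq:mult} and \eqref{eq:map}}\\
  &=\sum_i\omega_i\,\bigl(Ik\circ u[\gamma,a_i]\bigr)
    &&\text{by Lemma~\ref{lem:strength}}\\
  &=\sum_{i,j}\omega_i\,\omega_{ij}\,(k\circ a_{ij}).
\end{align*}
The products $\omega_i\omega_{ij}$ are exact, so the family is regular.

\emph{Expectation.} Let $t[\gamma]\sim\sum_i\omega_i\delta_{a_i}$, where the
$\omega_i$ and the $a_i:R^n\to R^p$ are exact. By \eqref{eq:exp},
\[
  \pi_j\circ\kw{E}(t)[\gamma]=I\pi_j\circ t[\gamma]
  =\sum_i\omega_i\,(\pi_j\circ a_i).
\]
This is a finite sum of products of exact tests. Hence every coordinate of
$\kw{E}(t)[\gamma]$ is exact.
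\end{proof}

\subsection{Correctness Theorem}

\begin{theorem}[Correctness Theorem; {\citealp[Theorem~4.1]{SLV26}}]
\label{th:correctness}
Let $x:\real^n\vdash t:\real^m$ be a well-typed term of the language of
Section~\ref{sec:language}, whose primitives are total and differentiable.
Then $\setint{t}:\RR^n\to\RR^m$ is differentiable, and
\[
  \fint{\CHAD(t)}=\tup{\setint{t},\nabla\setint{t}} .
\]
\end{theorem}

\begin{proof}
The identity of $R^n$ is exact, and hence regular. By
Proposition~\ref{prop:main}, $Dt=t[\id]$ is regular at type $\real^m$, so
$Dt=\tup{f,\nabla f}$ for a differentiable $f$. The underlying function of $Dt$
is $\setint{t}$, so $f=\setint{t}$.
\end{proof}

\section{Returning to the example}
\label{sec:return}

The objective of Section~\ref{sec:example} is computed, in the context
$\theta:\real$, by
\[
  \kw{E}\Bigl(\kw{bind}\bigl(
    \kw{categorical}(\tup{\theta,2\theta},\tup{-\theta,\log2});\;
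    x.\,\kw{return}(1+\theta+x)\bigr)\Bigr).
\]
At $\theta=0$ the sampled distribution is $3\delta_0$, and the integrand has
value $1$ and cotangent $(1,1)$. The backward pass sends $3$ directly to
$\theta$, and sends the position and log-weight cotangents $(3,3)$ to the merged
atom. The backward map of $\cat$ splits this pair into $(1,1)$ and $(2,2)$. The
positions then contribute $1\cdot1+2\cdot(-1)=-1$, and the log-weights
contribute $1\cdot2+2\cdot0=2$. The total is $4$.

The proof reaches the same number without looking at the merged atom. It
presents the inner computation as
$e^{2\theta}\delta_{1+2\theta}+2\delta_{1}$, for all $\theta$ simultaneously.
The transformed program is therefore the exact test
$e^{2\theta}(1+2\theta)+2$, whose derivative at $0$ is $4$.

\section{Related work}
\label{sec:related}

The language, the transformation, the lifted monad and the theorem are due to
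\citet{SLV26}, whose proof is the only earlier one that we know. They construct
their monads with the factorisation theorem of \citet{KM18}. In their
Section~2.5, they describe the curves selected by the resulting logical
relation through finite weighted presentations, and our clause for
$\kw{M}\sigma$ is close to that description. Their Section~2.4.1 also computes
the cancellation of weights against the expectation map. It then derives a
gradient formula from a local presentation without collisions. We take an
identity between integrals as the induction hypothesis itself. This allows
collisions, and it means that the predicate never has to be organised into a
category or a monad. Their construction yields more structure than the theorem
requires, and they reuse it for other effects in their Appendix~H, which we do
not treat.

Proposition~\ref{prop:main} is a fundamental lemma for a unary logical
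predicate, and that method is not ours. Type-indexed conditions on
parametrised families are the standard tool for proving AD correct
\citep{BCDG20,HSV20,VS22,LV23}, and our deterministic clauses are the usual
ones. For first-order deterministic programs, \citet{LPV25} argue instead with
the cotangent functor on manifolds. That argument does not apply directly here,
because the cotangent dimension can jump along a definable curve, as in
Section~\ref{sec:example}.

Studying a probabilistic computation through the expectations it assigns goes
back at least to \citet{Koz85}, and appears in monadic form in \citet{RP02}.
Relating computations through their continuations is the idea of
$\top\top$-lifting; see \citet{Kat11}. ADEV \citep{LHSM23} uses the
continuation view of probability to justify forward-mode differentiation of
expected values. At each point, our ring of tests is a ring of vector-valued
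dual numbers, which \citet{Eis02} uses for weighted computations under the name
expectation semiring. What we add is the observation that these familiar
devices, through Lemmas~\ref{lem:rules} and~\ref{lem:strength}, suffice for the
reverse-mode theorem.

\end{document}
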